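# On the Exact Approximation Exponents of Constant-Round Multi-party Set Cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well Set Cover with $n$ elements and $m$ sets can be approximated in a constant number $r$ of rounds of the multi-party (coordinator) model, when the communication is sublinear in $m$. The answer is given by a small linear program with value $\gamma=\gamma(r,L)$, one for each integer $1\le L\le r$. A deterministic protocol, with unrestricted local computation, achieves the factor $O(n^{1/\gamma}\log n)$ using $\tilde O(m^{1/(L+1)}n^2)$ bits per party. Conversely, for $n$ parties and $m\ge n^{4L}$, every randomized protocol with factor $o((n/\log m)^{1/\gamma})$ communicates $\Omega(m^{1/L}/n^3)$ bits. The bounds match up to logarithmic factors in the approximation and $\mathrm{poly}(n)$ factors in the communication. In particular, for $n$ parties, $\mathrm{poly}(n)$ communication and $m$ a large enough polynomial in $n$, the best factors in one to four rounds are $n^{1/2}$, $n^{2/5}$, $n^{6/17}$ and $n^{6/19}$, up to logarithms. In $r$ rounds the exponent is $1/(\sqrt{2r}\pm1)$, whereas $r$ streaming passes achieve the exponent $1/(r+1)$.

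## 1 Introduction

An instance of Set Cover consists of a universe $\mathcal E$ of $n$ elements and a collection $\mathcal S$ of $m$ sets whose union is $\mathcal E$. The task is to cover $\mathcal E$ with as few of these sets as possible. We write OPT for the minimum.

Demaine, Indyk, Mahabadi and Vakilian [7] studied the problem in several models for massive inputs. Two of them concern us here.

1. *Streaming model:* The algorithm scans the sets in a fixed order, makes few passes, and has limited memory.
2. *Multi-party communication model:* The sets are divided among $p$ parties. In a round, all parties simultaneously send a message to a coordinator, who then broadcasts a reply. After the last round the coordinator reports the answer. (In [7] the two halves of a round are counted separately.)

The multi-party protocol of [7] obtains a constant approximation in a constant number of rounds with $\tilde O(mn^\delta+pn)$ bits, for any fixed $\delta>0$. It thus pays for every input set. We ask how far this dependence on $m$ can be lowered, and at what price in the approximation factor.

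For streaming, a long line of work [2,4,5,6,7,10,13] has produced an answer with a single threshold. Chakrabarti and Wirth [6] achieve the factor $(r+1)n^{1/(r+1)}$ in $r$ passes with $O(n\log m)$ bits. Assadi and Sundaresan [5] show that factors below about $(n/\log m)^{1/(r+1)}$ require $\tilde\Omega(m)$ bits. The lower bounds of [5,6] are proved for players who speak in turn, so they also apply to the multi-party model. The algorithm of [6], however, is sequential within each pass.

The closest work in the multi-party model itself is that of Assadi and Khanna [3] on Max $k$-Coverage. They show that $r$ rounds force either communication $k\cdot m^{\Omega(1/r)}$ or approximation $k^{\Omega(1/r)}$. For Set Cover, we know of no published bound that forces polynomial dependence on $m$ beyond the streaming threshold. Figure 1 summarizes the bounds.

| Result | Approximation | Rounds | Communication | Type |
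|---|---|---|---|---|
| [7] | $O(4^{1/\delta})$ | $O(4^{1/\delta})$ | $\tilde O(mn^\delta+pn)$ per round | randomized protocol |
| [13] | $(\frac12-\varepsilon)\log n$ | any | $\Omega(m)$ | randomized lower bound |
| [6] | $c\,n^{1/(r+1)}$ | $r$ | $m^{\Omega(1/r)}$ | randomized lower bound |
| [5] | $c\,(n/\log m)^{1/(r+1)}$ | $r$ | $\tilde\Omega(m)$ | randomized lower bound |
| This paper | $O(n^{1/\gamma(r,L)}\log n)$ | $r$ | $\tilde O(m^{1/(L+1)}n^2)$ per party | deterministic protocol |
| This paper | $O(n^{1/\gamma(r,r)}\log n)$ | $r$ | $\tilde O(n^2)$ per party | deterministic protocol |
| This paper | $c\,(n/\log m)^{1/\gamma(r,L)}$ | $r$ | $\Omega(m^{1/L}/n^3)$ | randomized lower bound |

**Fig. 1.** Bounds in the multi-party model, for constant $r$ and a small constant $c>0$. Running time is unrestricted. The last row assumes $n$ parties and $m\ge n^{4L}$.

**Our results.** In the multi-party model the single threshold becomes a sequence of thresholds. Up to $\mathrm{poly}(n)$ factors, the communication falls through values among $m,m^{1/2},\dots,m^{1/r}$ as the approximation factor grows, and then stops depending on $m$ (Corollary 1). The following linear program locates every step.

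**Definition 1 (Profile).** *For $1\le L\le r$, an $(r,L)$-profile consists of reals $s\ge0$ and $0=u_0\le u_1\le\dots\le u_r$ such that*
$$\sum_{h=0}^{j-1}(1+u_h-u_j)_+\le s\qquad(1\le j\le r),\tag{1}$$
$$u_j\ge u_{j-L}+1\qquad(L<j\le r),\tag{2}$$
*where $x_+=\max\{x,0\}$. Its value is $1+s+u_r$. The minimum value of an $(r,L)$-profile is denoted $\gamma(r,L)$.*

Theorems 1 and 2 show that the communication drops below $m^{1/L}$ at the factor $n^{1/\gamma(r,L)}$. Figure 2 gives the first exponents. For example, two rounds need about $m$ bits below the factor $n^{1/3}$, about $\sqrt m$ bits between $n^{1/3}$ and $n^{2/5}$, and only $\mathrm{poly}(n)$ bits above $n^{2/5}$.

| | $L=1$ | $L=2$ | $L=3$ | $L=4$ |
|---|---|---|---|---|
| $r=1$ | $1/2$ | | | |
| $r=2$ | $1/3$ | $2/5$ | | |
| $r=3$ | $1/4$ | $1/3$ | $6/17$ | |
| $r=4$ | $1/5$ | $2/7$ | $6/19$ | $6/19$ |

**Fig. 2.** The exponents $1/\gamma(r,L)$.

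Appendix A verifies these values and shows that in general
$$\Big|\gamma(r,L)-\Big(\frac r\mu+\frac\mu2\Big)\Big|\le1,\qquad\text{where }\mu=\min\{L,\sqrt{2r}\}.\tag{3}$$
The case $L=1$ of our lower bound already follows from [5], with a better dependence on $n$. Since our protocol is deterministic, randomness changes none of the exponents. Appendix B determines the exponents when there are only $n^\theta$ parties. We do not optimize the $\mathrm{poly}(n)$ factors, so the results are informative when $m$ is at least a large polynomial in $n$.

**Our techniques.** Let $b$ be the target factor. A profile describes a run in which OPT is about $b^s$ and $n/b^{u_h}$ elements remain uncovered after round $h$. We show that every run of our protocol yields a profile, and that every profile yields a hard distribution.

In the protocol, each party sends the support of a *proportionally fair* mixture of its sets, that is, a maximizer of a weighted sum of logarithms as in Eisenberg and Gale [9]. One round's mixture supplies the next round's weights, an update reminiscent of proportional response dynamics [14]. The optimality conditions then telescope to give (1). Constraint (2) comes from a deterministic form of the set sampling of [7] and the sample-and-prune method of [12], based on $\varepsilon$-nets [11].

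In the lower bound, each party hides one useful set in a tree of nested random sets. Trees of nested sets appear in [6], and random sets that point to each other appear in [5]. The idea that a party cannot tell its private elements from widely shared ones comes from [1,3,8]. Our construction has $r+1$ groups of parties, and one group can locate its useful sets in each round. The later groups gradually exhaust their ability to hide while they wait, and (1) records the total loss.

**Preliminaries.** Hidden constants may depend on $r$. We assume $m\le 2^n$ and allow repeated and empty sets. Everyone knows $n$ and $m$, and the coordinator holds no sets. Messages are self-delimiting, so a deterministic protocol with at most $C$ bits has at most $2^C$ transcripts.

A protocol *$\alpha$-estimates* Set Cover if, on every instance, it outputs a number in $[\mathrm{OPT},\alpha\,\mathrm{OPT}]$ with probability at least $2/3$. Public randomness is allowed. Our protocol finds a cover, while our lower bound holds even for estimation. We write TV for total variation distance.

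## 2 A Constant Round Protocol

In this section we prove the upper bound. Section 2.1 describes two rules by which a party selects sets to send, and Section 2.2 combines them.

**Theorem 1.** *Fix $1\le L\le r$. For any number of parties, there is a deterministic $r$-round protocol that finds an $O(n^{1/\gamma(r,L)}\log n)$-approximate cover. Each party sends $O(m^{1/(L+1)}n^2\log n)$ bits, or $O(n^2\log n)$ bits if $L=r$. The coordinator broadcasts $O(n\log n)$ bits.*

As in [7], all parties run the same algorithm.

### 2.1 Selection Rules

Fix a real $b>1$, and assume for now that we know an integer $k\ge\mathrm{OPT}$. The coordinator keeps all sets it receives and maintains the set $U$ of uncovered elements. After each round it repeats the following step as long as possible: choose a received set $S$ with $|S\cap U|>|U|/(2bk)$, add it to the solution, and remove its elements from $U$. It then broadcasts $U$.

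Let $U_0=\mathcal E$, let $U_h$ be the uncovered set after round $h$, and put $\tau_h=|U_h|/(2bk)$. By construction,
$$|S\cap U_h|\le\tau_h\quad\text{for every set }S\text{ sent in rounds }1,\dots,h.\tag{4}$$

**Fair Selection.** Let $\eta=1/(2bk)$. Each party that holds at least one set starts with the weights $w_0(e)=\eta$. In round $h$ it finds a point $x_h$ that maximizes
$$\sum_{e\in U_{h-1}}w_{h-1}(e)\ln\big(\eta+x(e)\big)$$
over the convex hull of the characteristic vectors of its sets, and it puts $w_h=\eta+x_h$. By Carathéodory's theorem, $x_h$ is a convex combination of at most $n+1$ sets. The party sends these sets. It need not send the coefficients.

**Lemma 1 (Fair Selection Lemma).** *If $0\le g<j\le r$ and $U_j\neq\emptyset$, then*
$$\prod_{h=g}^{j-1}\frac{b\,|U_j|}{|U_h|}\le2\min\{k,p\}.$$

*Proof:* First consider one party. For $h\ge1$, (4) gives $\sum_{e\in U_h}x_h(e)\le\tau_h$. Hence, for all $h\ge0$,
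$$\sum_{e\in U_h}w_h(e)\le2\tau_h=\frac{|U_h|}{bk}.\tag{5}$$
Let $S$ be any set of this party. At the maximizer $x_{h+1}$, the derivative of the objective in the direction $\mathbf 1_S-x_{h+1}$ is nonpositive. Therefore
$$\sum_{e\in S\cap U_h}\frac{w_h(e)}{w_{h+1}(e)}\le\sum_{e\in U_h}w_h(e)\frac{x_{h+1}(e)}{w_{h+1}(e)}\le\frac{|U_h|}{bk}.\tag{6}$$

Now fix an optimal cover and assign each $e\in U_j$ to a set of this cover that contains it. Let $w^*_h(e)$ be the weight $w_h(e)$ of the party holding that set. Let $G_h$ be the geometric mean of $w_h^*$ over $U_j$.

For $h<j$, summing (6) over the at most $k$ optimal sets gives $\sum_{e\in U_j}w^*_h(e)/w^*_{h+1}(e)\le|U_h|/b$. By the AM–GM inequality,
$$\frac{G_h}{G_{h+1}}\le\frac{|U_h|}{b\,|U_j|}.$$
The product in the lemma is thus at most $G_j/G_g$. At most $\min\{k,p\}$ parties hold optimal sets, so (5) and AM–GM give $G_j\le\min\{k,p\}/(bk)$. Finally, $G_g\ge\eta=1/(2bk)$. □

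**Net Selection.** Let $\varepsilon=m^{-1/(L+1)}$. A *range* of a collection $\mathcal F$ is a subcollection of the form $\{S\in\mathcal F:|S\cap U|>\tau\}$, where $U\subseteq\mathcal E$ and $\tau\ge0$. A *net* of $\mathcal F$ is a subcollection that meets every nonempty range with at least $\varepsilon|\mathcal F|$ members.

There are at most $(n+1)2^n\le4^n$ ranges. A sample of $\lceil2n/\varepsilon\rceil$ independent uniform members misses a given large range with probability at most $e^{-2n}<4^{-n}$. So a net of that size exists, and a party can find one by exhaustive search.

Let $\mathcal S_P$ be the collection of party $P$. For $1\le g\le h$, define
$$\mathcal F_{g,h}=\{S\in\mathcal S_P:|S\cap U_h|>\tau_g\}.$$
In round 1 the party sends a net of $\mathcal S_P$. In round $h+1$ it sends a net of $\mathcal F_{g,h}$ for every $1\le g\le h$.

**Lemma 2 (Net Selection Lemma).** *If $g\ge1$ and $g+L\le r$, then $|U_{g+L}|\le|U_g|/b$.*

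*Proof:* By (4), the range $\mathcal F_{g,g}$ of $\mathcal S_P$ misses the net sent in round 1. Hence $|\mathcal F_{g,g}|<\varepsilon m$.

Since $U_{h+1}\subseteq U_h$, the collection $\mathcal F_{g,h+1}$ is a range of $\mathcal F_{g,h}$. By (4) and $\tau_{h+1}\le\tau_g$, it misses the net of $\mathcal F_{g,h}$. Hence $|\mathcal F_{g,h+1}|\le\varepsilon|\mathcal F_{g,h}|$.

It follows that $|\mathcal F_{g,g+L}|<\varepsilon^{L+1}m=1$ for every party. So every input set contains at most $\tau_g$ elements of $U_{g+L}$, and $|U_{g+L}|\le k\tau_g\le |U_g|/b$. □

### 2.2 Our Protocol

Figure 3 shows the protocol. Every guess $k$ produces a valid cover.

> **Fair-Set-Cover** $\langle\langle$parameters $r,L,b\rangle\rangle$
>
> For $k=1,2,4,\dots,2^{\lceil\log n\rceil}$ in parallel:
>
> 1. In each round, every party sends the sets chosen by fair selection and, if $L<r$, by net selection. In round 1 it also sends one set for each element that it can cover.
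> 2. After each round, the coordinator extends its solution until (4) holds and broadcasts the uncovered set.
> 3. After round $r$, the coordinator covers each element of $U_r$ by a received set.
>
> Return the smallest cover found.

**Fig. 3.** The protocol of Theorem 1.

**Lemma 3.** *Suppose $k\ge\mathrm{OPT}$ and $U_r\ne\emptyset$. Then $s=\log_b(2\min\{k,p\})$ and $u_h=\log_b(n/|U_h|)$ form an $(r,L)$-profile.*

*Proof:* Clearly $s\ge0$ and $0=u_0\le\dots\le u_r$. Lemma 1 says that $\sum_{h=g}^{j-1}(1+u_h-u_j)\le s$ for all $g<j$. The summands are nondecreasing in $h$, so the positive ones form a suffix. This gives (1). Constraint (2) is Lemma 2 if $L<r$, and is vacuous if $L=r$. □

**Lemma 4.** *Let $\gamma=\gamma(r,L)$ and $b=n^{1/\gamma}$. Then* Fair-Set-Cover *returns an $O(b\log n)$-approximate cover.*

*Proof:* Consider the guess with $\mathrm{OPT}\le k<2\,\mathrm{OPT}$. Each set added in Step 2 multiplies $|U|$ by less than $1-1/(2bk)$. Over all rounds, Step 2 therefore adds at most $2bk\ln n+1$ sets.

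Step 3 adds at most $|U_r|$ sets. If $U_r\neq\emptyset$, Lemma 3 gives $1+s+u_r\ge\gamma$, and so
$$|U_r|=nb^{-u_r}\le nb^{1+s-\gamma}=b^{1+s}\le2bk.\qquad\square$$

For each of the $O(\log n)$ guesses, a party sends $O(n/\varepsilon)$ sets, or $O(n)$ sets if $L=r$. A set and its index take $O(n)$ bits, as does a broadcast. Together with Lemma 4, this proves Theorem 1.

## 3 Lower Bounds

We now turn a profile into a hard distribution, which shows that the exponents of Theorem 1 are optimal.

**Theorem 2 (Main Theorem).** *Fix $1\le L\le r$. There is a constant $c>0$ such that the following holds for all sufficiently large $n$, all $m\ge n^{4L}$ and all $1\le\alpha\le c\,(n/\log m)^{1/\gamma(r,L)}$. Every randomized $r$-round protocol that $\alpha$-estimates Set Cover with $n$ parties communicates $\Omega(m^{1/L}/n^3)$ bits.*

### 3.1 The Hard Distribution

Fix an $(r,L)$-profile and a real $b\ge1$ with
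$$n\ge4^{r+2}\,b^{1+s+u_r}\ln m.\tag{7}$$
In this section, $k=2^rb^s$.

**Parties.** There are groups $j=0,\dots,r$. Group $j$ uses the *levels* $a_j,\dots,j+1$, where $a_j=\max\{1,j-L+1\}$. Define
$$K_{j,h}=\big\lceil b^{(1+u_{h-1}-u_j)_+}\big\rceil\qquad(a_j\le h\le j).$$
By (1), the product of these numbers is at most $k$. We can therefore choose a positive integer $K_{j,j+1}$ such that
$$k\le k_j:=\prod_{h=a_j}^{j+1}K_{j,h}\le2k.$$
Group $j$ has one party for each tuple of *colors* $(c_{a_j},\dots,c_{j+1})$ with $c_h\in[K_{j,h}]$. The total number of parties is $p\le2(r+1)k$, which is at most $n$ by (7). Any further parties receive no sets.

**Elements.** All of the following choices are independent.

- For $1\le h\le r$, each element $e$ gets a bit $y_h(e)$, equal to 1 with probability $\lambda_h=\frac12b^{u_{h-1}-u_h}\le\frac12$.
- For each group $j$ and each of its levels $h$, each element gets a uniform color $\chi_{j,h}(e)\in[K_{j,h}]$.
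- We draw one fair bit $Y$ and put $y_{r+1}(e)=Y$ for all $e$.

Let $\xi_h$ denote all bits and colors of level $h$. Thus $\xi_1,\dots,\xi_{r+1}$ are independent, and $Y$ is part of $\xi_{r+1}$.

**Special sets.** Fix a party $P$ in group $j$, and abbreviate $a=a_j$ and $K_h=K_{j,h}$. Say that $e$ *matches at $h$* if $\chi_{j,h}(e)=c_h$. Define $W_{a-1}=\mathcal E$ and
$$\begin{aligned}
W_h&=\{e\in W_{h-1}:y_h(e)=1\text{ and }e\text{ matches at }h\}&&(a\le h\le j),\\
V_h&=\{e\in W_{h-1}:y_h(e)=0\text{ or }e\text{ matches at }h\}&&(a\le h\le j),\\
V_{j+1}&=\{e\in W_j:y_{j+1}(e)=0\text{ and }e\text{ matches at }j+1\}.
\end{aligned}$$
Then $V_{h+1}\subseteq W_h\subseteq V_h$, and $V_h$ is determined by $\xi_{\le h}$. If $a>1$, then (2) gives $K_a=1$, so
$$V_a=\mathcal E\quad\text{whenever }a>1.\tag{8}$$

**Lemma 5 (Thinning Lemma).** *For $a\le h\le j$ there is a number $q_h$ with the following property. Conditioned on $\xi_{<h}$ and $V_h$, the set $V_{h+1}$ is obtained by keeping each element of $V_h$ independently with probability $q_h$ and then, only if $h=r$, emptying the result with probability $1/2$. Moreover,*
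$$q_h\le\frac{2\lambda_h}{K_h}\quad(h<j),\qquad q_j\le\frac{2\lambda_j}{K_jK_{j+1}}.$$

*Proof:* The variables $\xi_{<h}$ determine $W_{h-1}$. Conditioning further on $V_h$ imposes a separate condition on each element, so the elements remain independent. An element of $V_h$ belongs to $W_h$ with probability
$$\frac{\lambda_h/K_h}{1-\lambda_h+\lambda_h/K_h}\le\frac{2\lambda_h}{K_h}.$$
The fresh variables $\xi_{h+1}$ decide which elements of $W_h$ enter $V_{h+1}$. If $h<j$, each enters independently with probability $1-\lambda_{h+1}+\lambda_{h+1}/K_{h+1}$. If $h=j<r$, this probability is $(1-\lambda_{j+1})/K_{j+1}$. If $h=j=r$, it is $1/K_{j+1}$ when $Y=0$, and $V_{j+1}$ is empty when $Y=1$. □

We call the random operation in Lemma 5 an *$h$-thinning*. For $g\ge h$, the variables $\xi_{<h},V_h,\dots,V_g$ are determined by $\xi_{<g}$ and $V_g$. Applying the lemma at each level $g$ therefore gives the following fact.

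> $(*)$ Conditioned on $\xi_{<h}$ and $V_h$, the sequence $V_{h+1},\dots,V_{j+1}$ is distributed as a chain of successive independent thinnings of $V_h$.

**Inputs.** Let $B=\lfloor(m/2n)^{1/L}\rfloor$, and draw $z_1,\dots,z_r\in[B]$ uniformly and independently of everything else. Party $P$ receives a complete $B$-ary tree whose nodes are labeled by sets. The root is at level $a$ and the leaves are at level $j+1$, so the depth is $\min\{j,L\}$.

The root is *special*, and so is child number $z_h$ of the special node at level $h$. The special node at level $h$ has label $V_h$. Each nonspecial node at level $h+1$ is labeled by an independent $h$-thinning of its parent's label. The party sees the labeled tree but is not told $\xi$ or $z$. Its input sets are the labels of the leaves.

There are at most $pB^L\le m/2$ leaves in total. We give one party the $n$ singletons as well, which makes every instance feasible, and add empty sets to reach $m$ sets.

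**Lemma 6.** *If $Y=0$, then $\mathrm{OPT}\le2(r+1)k$. Conditioned on $Y=1$, we have $\mathrm{OPT}>bk/2$ with probability at least $0.99$.*

*Proof:* Suppose $Y=0$. For an element $e$, let $j\le r$ be the number of leading ones in $y_1(e),\dots,y_{r+1}(e)$. The party of group $j$ whose colors are those of $e$ has $e$ in its special leaf. So the $p$ special leaves cover $\mathcal E$.

Now condition on $Y=1$, on $z$, and on the coins that empty nonspecial leaves. Different elements then behave independently. Call $e$ a *witness* if $y_1(e)=\dots=y_r(e)=1$. This has probability $\zeta=2^{-r}b^{-u_r}$. No special leaf contains a witness.

Consider a nonspecial leaf in group $j$ whose last special ancestor is at level $h$. A witness lies in $V_h$ exactly when it matches at $a,\dots,h$. By Lemma 5, it lies in the leaf with probability at most
$$\prod_{g=a}^{h}\frac1{K_g}\cdot\prod_{g=h}^jq_g\;\le\;\frac{\prod_{g=h}^j2\lambda_g}{k_jK_h}\;=\;\frac{b^{u_{h-1}-u_j}}{k_jK_h}\;\le\;\frac1{bk}.$$

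Let $N=bk/2$. By (7), $1\le N\le n/2$. Fix the indices of at most $N$ input sets. At least $n/2$ elements are outside the chosen singletons. Each of them is independently an uncovered witness with probability at least $\zeta/2$. The chosen sets thus cover $\mathcal E$ with probability at most $e^{-n\zeta/4}$, and (7) gives $n\zeta/4\ge8N\ln m$. A union bound over at most $m^N$ choices leaves probability at most $m^{-7N}<0.01$. □

### 3.2 The Bit $Y$ Stays Hidden

We use the following standard fact.

**Lemma 7.** *Let $X_1,\dots,X_B$ be independent under a distribution $Q$, and let $E$ be an event with $Q(E)>0$. Then*
$$\delta(E):=\frac1B\sum_{i=1}^B\mathrm{TV}\big(Q(X_i\mid E),Q(X_i)\big)\le\sqrt{\frac{\ln(1/Q(E))}{2B}}.$$

*Proof:* The relative entropy of $Q(\cdot\mid E)$ with respect to $Q$ is $\ln(1/Q(E))$. By independence, this bounds the sum of the relative entropies of the $B$ marginals. Now apply Pinsker's inequality and the concavity of the square root. □

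**Lemma 8.** *Consider a deterministic $r$-round protocol in which the parties send at most $C$ bits, and let $D=C+\log_2(100pr)$. If $D\le B/(100pr)^2$, then the coordinator guesses $Y$ with probability at most $0.54$.*

*Proof:* The coordinator has no input, so we may assume that it broadcasts all messages. Given a transcript of the first $h-1$ rounds, let $A_P$ be the set of labeled trees on which $P$ would have sent its messages in that transcript. We compare the real transcript with an ideal one that is independent of $Y$.

*The two processes.* For a party $P$ in group $j$ and for $h\ge1$, put $\ell=\min\{\max\{h,a\},j+1\}$. Let $Q_{P,h}$ be the distribution of the tree in which the special nodes of levels $a,\dots,\ell$ have labels $V_a,\dots,V_\ell$, and every other node is an independent thinning of its parent. This distribution is determined by $\xi_{\le h}$ and $z_{<h}$. For $h<a$, this follows from (8).

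Given $(\xi,z)$, the real trees are independent with distributions $Q_{P,r+1}$. Conditioning on a transcript restricts each tree separately to $A_P$. So the real transcript can be generated as follows: in round $h$, each party independently draws a tree from $Q_{P,r+1}(\cdot\mid A_P)$ and sends the corresponding message.

The *ideal* process uses $Q_{P,h}(\cdot\mid A_P)$ instead. In either process, if the conditioning event has probability zero, the party uses a fixed member of $A_P$. The first $h$ ideal rounds depend on $(\xi,z)$ only through $\xi_{\le h}$ and $z_{<h}$. In particular, the ideal transcript is independent of $Y$.

Run both processes with the same $(\xi,z)$. While the transcripts agree, couple each party's two messages optimally, independently across parties. Let $\Delta_{P,h}$ be the total variation distance between the two distributions of $P$'s message in round $h$, given $(\xi,z)$ and the earlier rounds. It is zero for $h>j$, so we consider only $h\le j$.

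*Light pairs.* Call $(P,h)$ *light* if $Q_{P,h}(A_P)<2^{-D}$ at the start of round $h$. In the real execution, condition on $z_{<h}$ and on $P$'s labels $V_a,\dots,V_\ell$. This fixes $Q_{P,h}$, and by $(*)$ the tree of $P$ has exactly this distribution. The tree lies in $A_P$, and there are at most $2^C$ possible sets $A_P$. So $(P,h)$ is light with probability at most $2^{C-D}=1/(100pr)$. The real process thus has a light pair with probability at most $0.01$.

*Other pairs.* We bound the expectation of $\Delta_{P,h}$ in the ideal process. Condition on its first $h-1$ rounds, on $\xi_{<\ell}$, on $z_{<\ell}$, and on $P$'s label $V_\ell$. This fixes $Q=Q_{P,h}$ and $A=A_P$. Suppose that $Q(A)\ge2^{-D}$.

Given $\xi_{<\ell}$ and $z_{<\ell}$, these ideal rounds are independent of $\xi_{\ge\ell}$ and $z_{\ge\ell}$. Hence the special path $\pi$ below level $\ell$ is uniform. By $(*)$, the sequence $\mathbf V=(V_{\ell+1},\dots,V_{j+1})$ is a chain of thinnings of $V_\ell$, independent of $\pi$. This step uses simultaneity, since we do not condition on the other messages of round $h$.

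Under $Q$, the subtrees $X_1,\dots,X_B$ below the special node of level $\ell$ are independent. For each fixed $\pi$, the sequence $\Lambda_\pi$ of labels along $\pi$ has the same distribution as $\mathbf V$. Moreover,
$$Q_{P,r+1}=Q(\,\cdot\mid\Lambda_\pi=\mathbf V).$$
Let $M$ be the message of $P$ in round $h$, and let $A_M\subseteq A$ consist of the trees that produce it. Then
$$\Delta_{P,h}=\mathrm{TV}\big(Q(M\mid A,\Lambda_\pi=\mathbf V),\,Q(M\mid A)\big).$$

Fix $\pi$. Drawing $\mathbf V$ from $Q(\Lambda_\pi\mid A)$ instead of $Q(\Lambda_\pi)$ changes the expectation of $\Delta_{P,h}$ by at most the distance between these two distributions. After this change, the expectation is the distance between the joint distribution of $(M,\Lambda_\pi)$ given $A$ and the product of its marginals. That distance equals
$$\mathbb E_{M\sim Q(M\mid A)}\,\mathrm{TV}\big(Q(\Lambda_\pi\mid A_M),Q(\Lambda_\pi\mid A)\big).$$
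The sequence $\Lambda_\pi$ is a function of the subtree $X_i$ that $\pi$ enters. Applying the triangle inequality through $Q(\Lambda_\pi)$ and averaging over $\pi$, we obtain
$$\mathbb E\,\Delta_{P,h}\le2\delta(A)+\mathbb E_M\,\delta(A_M).$$
We have $\ln(1/Q(A))\le D$. Since $M$ takes at most $2^C$ values, also $\mathbb E_M\ln(1/Q(A_M))\le D+C\le2D$. Lemma 7 and concavity give $\mathbb E\,\Delta_{P,h}\le3\sqrt{D/B}$.

*Conclusion.* If the transcripts differ, then either the real process has a light pair, or they first differ at a pair that is not light. For a given pair, the latter event has probability at most the ideal expectation of $\Delta_{P,h}\cdot\mathbf 1[(P,h)\text{ is not light}]$. So the transcripts differ with probability at most $0.01+3pr\sqrt{D/B}\le0.04$. A guess based on the ideal transcript is correct with probability exactly $1/2$. □

*Proof of Theorem 2:* Take a profile of value $\gamma=\gamma(r,L)$ and let $b=(n/(4^{r+2}\ln m))^{1/\gamma}$, so that (7) holds. For small enough $c$ we have $b\ge4(r+1)\alpha$.

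By Lemma 6, comparing an $\alpha$-estimate with $bk/2$ determines $Y$ with probability at least $2/3-0.01>0.54$. Some fixing of the protocol's random bits preserves this probability. Lemma 8 then gives
$$C>\frac{B}{(100pr)^2}-\log_2(100pr).$$
Since $p\le n$, $B=\Omega(m^{1/L}/n)$ and $m^{1/L}\ge n^4$, the right side is $\Omega(m^{1/L}/n^3)$. □

**Corollary 1.** *Fix $r$ and a constant $\beta\in(0,1)$ different from all the numbers $1/\gamma(r,L)$. Consider $n^\beta$-approximation in $r$ rounds, with $n$ parties and $n^{4r}\le m\le2^{n^{o(1)}}$. If $L\le r$ is the least index with $\beta<1/\gamma(r,L)$, then the deterministic and randomized communication complexities are both $m^{1/L}n^{\pm O(1)}$. If there is no such index, both are at most $n^{O(1)}$.*

*Proof:* The lower bound is Theorem 2. For $L=1$, the parties can send their whole input. For $L\ge2$ we have $\beta>1/\gamma(r,L-1)$, so Theorem 1 applies with parameter $L-1$. If there is no such index, Theorem 1 applies with parameter $r$. □

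## A Evaluating the Exponents

**Lemma 9.** *We have $\gamma(r,1)=r+1$, the values in Figure 2 are correct, and (3) holds.*

*Proof:* Put $v_j=s+u_j$, so that a profile has value $1+v_r$. Constraint (1) implies
$$v_j\ge1+\frac{v_g+\dots+v_{j-1}-s}{j-g}\qquad(0\le g<j).$$
Use $g=0$ for $j\le3$ and $g=2$ for $j=4$. Since $v_1\ge v_0=s$, we get
$$v_1\ge1,\qquad v_2\ge1+\frac{v_1}2\ge\frac32,\qquad v_3\ge\frac43+\frac{v_1}2\ge\frac{11}6,\qquad v_4\ge\frac{13}6+\frac{v_1-s}2\ge\frac{13}6.$$
These bounds are attained by $s=1$ and the prefixes of $u=(0,0,\frac12,\frac56,\frac76)$. This settles $L=r\le4$ and $(r,L)=(4,3)$.

For $L=2$, constraint (2) adds $v_3\ge2$ and $v_4\ge5/2$. Both are attained by $s=1$ and $u=(0,0,\frac12,1,\frac32)$. For $L=1$, it gives $v_r\ge r$, which is attained by $s=0$ and $u_j=j$.

For the upper bound in (3), let $d=\lfloor\mu\rfloor$. Then $u_j=j/d$ and $s=(d-1)/2$ form a profile of value $r/d+d/2+1/2$. If $\mu=L$, then $d=\mu$ and we are done. Otherwise $\mu=\sqrt{2r}$, and $r/d+d/2$ exceeds $r/\mu+\mu/2$ by $(\mu-d)^2/(2d)\le1/2$.

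For the lower bound, take any profile and put $w=u_r+1$. Let $f$ be the sum of the indicator functions of the $r+1$ intervals $[u_h,u_h+1]\subseteq[0,w]$. For $h<j$, the corresponding intervals overlap in length $(1+u_h-u_j)_+$. So $\int f=r+1$, and (1) gives $\int f^2\le(r+1)(1+2s)$. By Cauchy–Schwarz, $w(1+2s)\ge r+1$. The value of the profile therefore satisfies
$$w+s\ge w+\frac r{2w}-\frac12.$$
By (2), $w\ge\lfloor(r-1)/L\rfloor+1\ge r/L$. On this range, $w+r/(2w)$ is minimized at $w=r/\mu$, where it equals $r/\mu+\mu/2$. □

## B Fewer Parties

The parameter $s$ also controls the number of parties in the hard distribution. Restricting that number therefore adds one constraint to the linear program. For $0<\theta\le1$, let $\gamma_\theta(r,L)$ be the minimum of $\max\{1+s+u_r,\ s/\theta\}$ over all $(r,L)$-profiles.

**Theorem 3.** *Fix $\theta\in(0,1]$ and suppose that there are $\lfloor n^\theta\rfloor$ parties. Then Theorems 1 and 2 hold with $\gamma_\theta(r,L)$ in place of $\gamma(r,L)$, with constants that may depend on $\theta$.*

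*Proof:* Write $\gamma=\gamma_\theta(r,L)$. For the upper bound, run Fair-Set-Cover with $b=(3^{1/\theta}n)^{1/\gamma}$. The profile of Lemma 3 has $b^s\le2p<b^{\theta\gamma}$, so $s/\theta<\gamma$. The definition of $\gamma$ then forces $1+s+u_r\ge\gamma$. Since $b^\gamma\ge n$, we again get $|U_r|\le b^{1+s}\le2bk$, and the rest of Lemma 4 is unchanged.

For the lower bound, take a profile attaining $\gamma$ and choose $b$ as in the proof of Theorem 2. Then (7) holds. The construction uses $O(b^s)=O((n/\ln m)^\theta)$ parties, which is at most $\lfloor n^\theta\rfloor$ for large $n$. The rest of that proof is unchanged. □

For example, let $r=L=2$. Constraint (1) gives $u_2\ge2-2s$, so every profile has value at least $\max\{3-s,5/2\}$. For $s\le1/2$, the profile $u=(0,1-s,2-2s)$ has value $3-s$. With $n^\theta$ parties and $\mathrm{poly}(n)$ communication, the optimal two-round exponent is therefore $\min\{(1+\theta)/3,\ 2/5\}$. It starts at the streaming exponent $1/3$ and reaches its maximum at $n^{1/5}$ parties.
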